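# Exact Asymptotics for the Robustness Guarantee of a Cross-Lipschitz Regularized Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein and Andriushchenko certify the decision of a classifier through its local cross-Lipschitz constants, and they train with a regularizer which is only a proxy for these constants. We determine the classifier which this regularizer produces, for infinite data, noise-free labels, any number of classes and a small regularization parameter $\lambda$. Its guarantee is asymptotically exact, with a relative gap of $2/\log(1/\lambda)$ whatever the dimension, the density and the number of classes. The next term comes from an effect which needs at least three classes: the outputs for the wrong classes equal $\log\log(1/\lambda)$ times the probabilities that a diffusion started at the input reaches these classes first. We also compute the displacement of the decision boundary, and show that label smoothing makes the gap polynomially small.

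## 1 Introduction

Since the discovery of adversarial samples [24] one would like to prove that the decision of a classifier is constant in a ball around a given input. Hein and Andriushchenko [15] gave such a guarantee. It divides the margin $f_c-f_j$ at the input by the largest gradient of $f_c-f_j$ in the ball. To make it large they proposed Cross-Lipschitz regularization, which penalizes the mean square of these gradients. A mean square does not control a maximum, and their evidence that the regularizer improves the guarantee is experimental. They also argued informally that a robust classifier should consist of plateaus joined by steep transitions, so that only a local Lipschitz constant can be useful.

It is now known that exact Lipschitz certificates exist if one may design the output function, for instance as a signed distance [4, 18], see the survey [7]. This does not say what a given training objective produces. Gradient and Lipschitz regularization have been studied in function space in [6, 11, 17], with results on consistency and optimality conditions. For adversarial training with two classes and the 0-1 loss, the decision boundary has been related to weighted mean curvature flow [8, 12] and its distance from the Bayes boundary has been bounded [20]. We know of no result on the tightness of the guarantee for a gradient regularized classifier.

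In this paper we determine the minimizer of the objective of [15] as $\lambda\to0$. Let there be $K$ classes and put $\varepsilon=4\lambda/K$, $L=\log(1/\varepsilon)$. At an input $x$ of class $c$ the margins are

$$f_c(x)-f_j(x)=L+\big(1-\omega_j(x)+o(1)\big)\log L,$$

where $\omega_j(x)$ is the probability that a diffusion started at $x$ leaves class $c$ into class $j$. Suppose that the closest point of another class lies on a smooth piece of the boundary with class $j$. Then

$$\frac{\text{guarantee of [15]}}{\text{norm of the minimal adversarial change}}=1-\frac2L+\frac{\big(2-2\omega_j(x)+o(1)\big)\log L}{L^2}.$$

In contrast, the guarantee from the global Lipschitz constant tends to zero, and the first order estimate of the adversarial change tends to infinity. The decision boundary is displaced from the true class boundary by $\gamma\varepsilon$ times the weighted mean curvature, with an explicit $\gamma\approx2.25$.

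Several ingredients are classical. The interior barrier is due to Keller and Osserman [16, 22]. The profile $2\log(\text{distance})$ and its gradient are known for blow-up solutions of the scalar equation $\Delta u=e^u$ [3, 5]. Barriers built from a one-dimensional profile are standard for interface problems [9]. The leading term $L$ resembles the simplex symmetry of [10], and hitting probabilities serve by construction as class scores in [25]. The new difficulty is the coupling of the $K$ outputs, including the junctions where several classes meet. It is resolved in Lemmas 2.2 and 2.4.

## 2 The Cross-Lipschitz Regularized Classifier

We consider $K\ge2$ classes and inputs in $X=[0,1]^d$, $d\ge2$, with a positive Lipschitz density $\mu$ and a deterministic label $y(x)$. All norms are Euclidean, and $B(x,r)$ is the closed ball. With infinite data, the objective of [15] for $f:X\to\mathbb R^K$ is

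$$E_\lambda(f)=\int_X\Big[\log\sum_{k=1}^Ke^{f_k-f_y}+\frac{\lambda}{K^2}\sum_{k,l=1}^K\|\nabla f_k-\nabla f_l\|^2\Big]\mu\,dx .$$

We extend all objects by even reflections to $2\mathbb Z^d$-periodic objects on $\mathbb R^d$. The map folding $\mathbb R^d$ back onto $X$ is 1-Lipschitz. Thus for $x\in X$ a maximum over $B(x,R)$ equals the maximum over $B(x,R)\cap X$, and the box constraint is automatically respected.

Class $k$ occupies a nonempty set $A_k\subset\mathbb R^d$ which is the interior of its closure. The $A_k$ are disjoint and their closures cover $\mathbb R^d$. Let $\Gamma$ be the complement of their union and $\rho(x)=\operatorname{dist}(x,\Gamma)$. We make two assumptions.

**(A1)** Let $N_i(s)$ be the set of points $z$ such that $B(z,s)$ meets more than $i$ classes. Then $\operatorname{vol}(N_i(s)\cap B(x,r))\le Cs^ir^{d-i}$ for $i=1,2$, all $x$ and $0<s\le r\le1$.

**(A2)** Outside a closed set $\Sigma$ of locally finite $(d-2)$-dimensional Hausdorff measure, $\Gamma$ is locally a $C^2$ hypersurface with one class on each side.

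Points of $\Gamma\setminus\Sigma$ are called *regular*, and $\Gamma_{cj}$ is the set of regular points between $A_c$ and $A_j$. The assumptions hold for every polyhedral partition of the cube, for its images under $C^2$ diffeomorphisms of the cube, and for classes separated by finitely many disjoint closed $C^2$ hypersurfaces in its interior.

Adding the same function to all outputs does not change $E_\lambda$. We put

$$\varepsilon=\frac{4\lambda}K,\qquad L=\log\frac1\varepsilon,\qquad \ell=\log L,\qquad\text{and normalize by}\quad\sum_kf_k=L+2\ell. \tag{1}$$

The regularizer then equals $\frac\varepsilon2\sum_k\|\nabla f_k\|^2$. The functional is strictly convex. It is coercive on $H^1$ by the Poincaré inequality, as every class has positive mass. So it has a unique minimizer, denoted by $f$ from now on. With $Z=\sum_ke^{f_k}$, $p_k=e^{f_k}/Z$ and $\Delta_\mu u=\Delta u+\langle\nabla\log\mu,\nabla u\rangle$, it solves

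$$\varepsilon\Delta_\mu f_k=p_k-\mathbf 1_{A_k}\quad\text{on }\mathbb R^d. \tag{2}$$

In particular $f\in W^{2,q}_{loc}$ for all $q<\infty$, and $f$ is continuously differentiable.

Throughout, $\varepsilon$ is sufficiently small and $C$ denotes constants which do not depend on $\varepsilon$. Besides the interior $W^{2,q}$ estimate we use the following standard facts, for functions in $W^{2,q}_{loc}$ with $q>d$.

* *Comparison* [13, Theorems 9.1 and 9.20]. If $u\le v$ on the boundary of a bounded open set and $\Delta_\mu u\ge\Delta_\mu v$ a.e. on $\{u>v\}$, then $u\le v$ in the set. If $\Delta_\mu u\ge0$ on a fixed ball, then $u\le C\int|u|$ on the concentric ball of half the radius.
* *Heat kernel* [1]. For $0<s\le1$ the kernel of $e^{s\Delta_\mu}$ lies between $C^{-1}s^{-d/2}e^{-C\|x-z\|^2/s}$ and $Cs^{-d/2}e^{-\|x-z\|^2/(Cs)}$.
* *Gradient estimate.* The gradient bounds of [14, Section 3], with a dummy variable added if $d=2$, give for $r\le\sqrt d$

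$$\|\nabla u(x)\|\le\frac Cr\max_{B(x,r)}|u|+C\int_{B(x,r)}\frac{|\Delta_\mu u(z)|}{\|x-z\|^{d-1}}\,dz. \tag{3}$$

Start the diffusion with generator $\Delta_\mu$ at $x\in A_c$. By periodicity it leaves $A_c$ almost surely. Let $\omega_j(x)$ be the probability that it does so through $\Gamma_{cj}$. The set $\Sigma$ has capacity zero [19, Theorem 8.7], or is discrete if $d=2$, so Brownian motion does not hit it [21, Chapter 8]. By Girsanov's theorem neither does our diffusion. Hence $\sum_{j\ne c}\omega_j=1$ on $A_c$.

**Theorem 2.1.** *For all $j\ne c$ it holds, as $\lambda\to0$,*

$$\frac{f_c-L}{\ell}\to1\qquad\text{and}\qquad\frac{f_j}{\ell}\to\omega_j\qquad\text{in }C^1_{loc}(A_c).$$

*In particular $p_j(x)=\varepsilon L^{\omega_j(x)-1+o(1)}$ for $x\in A_c$.*

Thus the classifier has the plateaus anticipated in [15]. On a plateau the wrong classes are ranked by harmonic measure. A small island of one class close to $x$ can therefore rank below a large class further away. The proof takes the rest of this section.

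### 2.1 Bounds on the Outputs in the Whole Domain

Let $m=\max\{0,-\min_{k,x}f_k(x)\}$ and $H=L+2\ell+Km$. By (1), all outputs and all differences of outputs are at most $H$ in absolute value. We first derive estimates in terms of the unknown $m$, with constants independent of $m$, and then use them to bound $m$.

**Lemma 2.1.** *There is $C_0\ge1$ such that, with $r_0=C_0\sqrt{\varepsilon H}$, for all $j\neq c$,*

$$e^{f_j-f_c}\le\min\{1,C\varepsilon/\rho^2\}\quad\text{on }A_c\cap\{\rho\ge r_0\}.$$

*Proof.* In $A_c$ the function $u=f_j-f_c$ satisfies $\varepsilon\Delta_\mu u\ge1-p_c\ge\frac12\min\{1,e^u\}$. Fix $x$ and put $r=\rho(x)/2$. For $x'\in B(x,r)$ we compare $u$ on $B(x',r)$ with $v(z)=H\|z-x'\|^2/r^2$. For large $C_0$ we have $\varepsilon\Delta_\mu v\le C\varepsilon H/r^2\le\frac12$, and so $u(x')\le0$.

Hence $\varepsilon\Delta_\mu u\ge e^u/2$ on $B(x,r)$. The function $v(z)=\log(C_1\varepsilon r^2)-2\log(r^2-\|z-x\|^2)$ is infinite on the boundary of this ball. For large $C_1$ it satisfies $\varepsilon\Delta_\mu v\le C\varepsilon r^2(r^2-\|z-x\|^2)^{-2}\le e^v/2$. Thus $u(x)\le v(x)=\log(C_1\varepsilon/r^2)$. ∎

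We record two consequences. Let $\theta=\varepsilon^{-1/2}$ on $\{\rho<r_0\}$ and $\theta=1/\rho$ elsewhere. As $\{\rho<s\}\subset N_1(s)$, summing (A1) over dyadic values of $\rho$ gives, for $r\le1$,

$$1-p_y\le C\varepsilon\theta^2,\qquad\int_{B(x,r)}\theta\le C(L+\sqrt H)\,r^{d-1}. \tag{4}$$

Next let $Q=m+\ell$. Outside $A_k$, Lemma 2.1 gives

$$-m\le f_k\le2\ell+Km+2|\log\rho|+C\qquad\text{if }\rho\ge r_0. \tag{5}$$

If $\rho<r_0$ we use instead $f_k\le H$ and $L\le2|\log\rho|+\log(C_0^2H)$. In both cases $|f_k|\le CQ+2|\log\rho|$. With (A1) we get, for $r\le1$,

$$\int_{B(x,r)}|f_k|\le C(Q+|\log r|)\,r^d\qquad\text{if }B(x,r)\cap A_k=\emptyset. \tag{6}$$

**Lemma 2.2.** *It holds $m\le\log\ell+C$.*

*Proof.* Put $V=1/(\varepsilon Z)$, so that $\Delta_\mu f_k\le e^{f_k}V$ everywhere. Let $p_{(1)}\ge p_{(2)}\ge\dots$ be the ordered probabilities. By (1) we have $\prod_kp_k=L^2/(\varepsilon Z^K)$. Moreover $p_{(2)}\le1-p_y$. Therefore (4) yields

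$$V\le\varepsilon^{-1+1/K}\qquad\text{and}\qquad V\le C\Big(\frac\theta L\Big)^{2/K}\Big(\frac{p_{(3)}}\varepsilon\Big)^{1-2/K}, \tag{7}$$

where the last factor is absent for $K=2$. We claim that every cube $W$ of diameter $s\le\frac12$ satisfies

$$\int_WV\le CQ\,s^{d-2+1/K}. \tag{8}$$

For $s\le\sqrt\varepsilon$ this follows from the first bound in (7).

Call a cube with center $z$ *good* if $B(z,2s)$ meets at most two classes. On a good cube, $p_{(3)}$ is at most the sum of $p_k$ over the classes $k$ which miss this ball. For such $k$ we test (2) with a cutoff function and integrate by parts twice. By (6),

$$\int_W\frac{p_k}\varepsilon\le\frac C{s^2}\int_{B(z,2s)}|f_k|\le CQ|\log s|\,s^{d-2}.$$

Also $\int_W\theta/L\le CQs^{d-1}$ by (4). Hölder's inequality in (7) gives $\int_WV\le CQ|\log s|s^{d-2+2/K}$, which implies (8).

An arbitrary cube of diameter $r\le\frac12$ is subdivided dyadically, stopping at cubes which are good or have diameter at most $\sqrt\varepsilon$. A stopped cube of diameter $s<r$ has a parent which is not good, so it lies in $N_2(6s)$. By (A1) there are at most $C(r/s)^{d-2}$ such cubes. Summing (8) over the stopped cubes gives $CQr^{d-2}\sum_{i\ge0}(2^{-i}r)^{1/K}$, and the claim follows.

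Now fix $k$ and let $w=\max\{0,-f_k-\log Q\}$. By Kato's inequality, $-\Delta_\mu w\le V/Q$ in the weak sense. The upper heat kernel bound and (8) give $e^{s\Delta_\mu}(V/Q)\le Cs^{-1+1/(2K)}$. Hence

$$w\le e^{\Delta_\mu}w+\int_0^1e^{s\Delta_\mu}(V/Q)\,ds\le e^{\Delta_\mu}w+C.$$

Integrating (2) gives $\int_Xp_k\mu=\int_{X\cap A_k}\mu$. On $\{w>0\}$ we have $p_k\le1/Z\le\varepsilon^{1/K}$. So $w$ vanishes on a subset of $X$ of volume at least $1/C$. The lower heat kernel bound then gives $e^{\Delta_\mu}w\le(1-1/C)\max w$, and thus $\max w\le C$.

We have shown $m\le\log(m+\ell)+C$. For large $\ell$ this excludes $m\ge\ell$, and the result follows. ∎

From now on $H\le L+3\ell$, $Q\le2\ell$ and $r_0\le C\sqrt{\varepsilon L}$. On $A_c\cap\{\rho\ge r_0\}$ we have $|\Delta_\mu f_k|\le C/\rho^2$ for all $k$. By (1) and (5) we also have $|f_k-L\mathbf 1_{k=c}|\le C(\ell+|\log\rho|)$ there. So (3) gives

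$$\|\nabla f_k\|\le C\,\frac{\ell+|\log\rho|}\rho\qquad\text{if }\rho\ge2r_0. \tag{9}$$

### 2.2 Bounds on the Outputs near a Class Boundary

Fix $z_0\in\Gamma_{cj}$. "Near $z_0$" means in a neighborhood which does not depend on $\varepsilon$ and which we may shrink finitely often. Let $t$ be the signed distance to $\Gamma$, positive in $A_c$. It is $C^2$ near $z_0$. We call $k\ne c,j$ a *third class*, and write $g=f_c-f_j$ and $P=\sum_{k\ne c,j}p_k$. Near $z_0$,

$$-\varepsilon\Delta_\mu g=\operatorname{sign}t-(1-P)\tanh(g/2)\le2p_j+P, \tag{10}$$

with equality for $t>0$. From $Z\ge e^{\max\{f_c,f_j\}}$ and (1) we get

$$p_k\le\frac{\sqrt\varepsilon}L\exp\Big(f_k+\frac12\sum_{l\ne c,j}f_l-\frac{|g|}2\Big). \tag{11}$$

For a third class $\Delta_\mu f_k\ge0$ near $z_0$, so (6) gives $f_k\le C\ell$ there. Thus the hypothesis of the next lemma holds with $\beta=L^C$.

**Lemma 2.3.** *Suppose that $P\le\beta\sqrt\varepsilon\,e^{-|g|/2}$ near $z_0$, where $1\le\beta\le L^C$. Then near $z_0$,*

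$$\big|\,g\operatorname{sign}t-L-2\log|t|\,\big|\le C\beta|t|\qquad\text{for }\varepsilon^{1/8}\le|t|\le L^{-1/2}/\beta.$$

*Proof.* By symmetry consider a point $x=z+t\nu$ with $t>0$, $z\in\Gamma$ and $\nu=\nabla t(z)$. Let $\eta=\varepsilon^{1/4}\ge r_0$. Fix $r$ so small that the two open balls of radius $2r$ tangent to $\Gamma$ at $z$ lie in $A_c$ and $A_j$, and that $B(z,5r)$ lies in the neighborhood. Define

$$T=\|\cdot-z+(r+2\eta)\nu\|-r,\qquad S=r-\|\cdot-z-(r+\eta)\nu\|.$$

Then $T(x)=t+2\eta$ and $S(x)=t-\eta$. Let $D\ge1$ bound $|\Delta_\mu T|$ on $\{|T|\le r/2\}$ and $|\Delta_\mu S|$ on $\{|S|\le r/2\}$, and put $h_0=\min\{r/2,1/(2D)\}$.

*Lower bound.* The set $\{S>0\}$ lies in $A_c\cap\{\rho\ge\eta\}$. There $p_c\ge1-C\sqrt\varepsilon\ge e^{-\eta}$, so (10) gives $-\Delta_\mu g\ge2e^{L-g-\eta}$. On $\{0<S<h_0\}$ take $v=L-\eta+2\log S-bS$. By Lemma 2.1 there is a constant $b\ge2D$ with $v\le g$ on $\{S=h_0\}$, and $v=-\infty$ on $\{S=0\}$. On $\{v>g\}$,

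$$-\Delta_\mu v\le\frac2{S^2}+\frac{2D}S+Db\le\frac2{S^2}+\frac{2b}S\le\frac{2e^{bS}}{S^2}\le-\Delta_\mu g.$$

Thus $g(x)\ge v(x)\ge L+2\log t-Ct$, where we used $\eta\le t^2$.

*Upper bound.* On both sides of $\Gamma$, (10) gives

$$-\Delta_\mu g\le2e^{L-g}+\beta e^{(L-g)/2}. \tag{12}$$

Let $\chi(s)=\int_0^s\min\{\sqrt u,1\}\,du$ and

$$h=L^{-1/10}/\beta,\qquad a=\beta L^{3/20},\qquad b=4(2D+\beta),\qquad\psi(T)=bT+\chi(aT).$$

On $\{\eta<T<h\}$ take $v=L+2\log T+\psi(T)$. The sphere $\{T=\eta\}$ lies in $A_j\cap\{\rho\ge\eta\}$, so there $g\le0\le v$. On $\{T=h\}$ we have $v\ge L-C\ell+L^{1/20}\ge H\ge g$. By (12), comparison applies once we check

$$2(1-e^{-\psi})\ge T^2\psi''+(2D+\beta)T+DT^2\psi'.$$

Put $\psi_*=\min\{\psi,1\}$. The left side is at least $\frac54\psi_*$. The three terms on the right are bounded as follows.

* $T^2\psi''=\frac34\chi(aT)\mathbf 1_{aT<1}\le\frac34\psi_*$.
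* $(2D+\beta)T=bT/4\le\frac14\psi_*$, because $bh\le1$.
* $T\psi'\le\frac32\psi$ and $\psi(h)\geq 1$, so $DT^2\psi'\le\frac32Dh\psi(h)\psi_*\le\frac14\psi_*$, because $h\psi(h)\le2L^{-1/20}$.

Hence $g(x)\le v(x)$. At $x$ we have $\beta T\le2L^{-1/2}$, so $\chi(aT)\le(aT)^{3/2}\le\beta T$. Together with $\eta\le t^2$ this gives $v(x)\le L+2\log t+C\beta t$. ∎

The next lemma explains the term $2\ell$ in (1). The probability of a third class decays only like $1/|t|$ away from $\Gamma_{cj}$. Its integral across the boundary gains a factor $L$, and the classifier must lower the output of this class to compensate.

**Lemma 2.4.** *For every third class $k$ it holds $f_k\le C\log\ell+C\ell|t|$ near $z_0$.*

*Proof.* Let $\varepsilon^{1/8}\le|t|\le\varepsilon^{1/16}$. Lemma 2.3 with $\beta=L^C$ gives $|g|\le L+2\log|t|+1$. By Lemma 2.1, $Z\le Ke^{f_y}$ and $2f_y=f_c+f_j+|g|\le H+|g|$. So Lemma 2.2 yields $\varepsilon Z\le C\ell^{K/2}L|t|$.

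Let $\zeta$ be the even function with $\zeta(0)=\zeta'(0)=0$ whose second derivative is $16/(L|t|)$ in this range of $t$ and zero otherwise. Then $|\zeta'|\le1$ and $|t|-\varepsilon^{1/16}\le\zeta(t)\le|t|$. Near $z_0$ we have

$$\Delta_\mu f_k=\frac{e^{f_k}}{\varepsilon Z}\ge\ell^{-K}e^{f_k}\zeta''(t).$$

For $z\in\Gamma$ near $z_0$ consider on $B(z,r)$ the function

$$v=\log(N\ell^K)+N\big(\|\cdot-z\|^2+\zeta(t)+\varepsilon^{1/16}-C_1t^2\big).$$

Near $z_0$ we have $\Delta_\mu t^2\ge1$ and $\Delta_\mu\zeta(t)\le\zeta''(t)+C$. Thus $\Delta_\mu v\le N\zeta''(t)$ for a large constant $C_1$. For a small fixed $r\le1/C_1$ we also have $v\ge\log(N\ell^K)+N\|\cdot-z\|^2$.

With $N=C\ell/r^2$ it follows that $f_k\le v$ on the boundary of the ball, and that $\Delta_\mu f_k\ge N\zeta''(t)$ on $\{f_k>v\}$. Hence $f_k\le v$. Evaluating this on the normal through $z$ gives the claim. ∎

After shrinking the neighborhood, $f_k\le\ell/(2K)$ for all third classes. By (11),

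$$P\le\sqrt{\varepsilon/L}\;e^{-|g|/2}\qquad\text{near }z_0. \tag{13}$$

So Lemma 2.3 and (12) hold with $\beta=1$, and we can identify the limit.

*Proof of Theorem 2.1.* For $k\ne c$ the functions $f_k/\ell$ are locally bounded in $A_c$, and $\Delta_\mu f_k/\ell\to0$ locally uniformly. Along subsequences they converge in $C^1_{loc}(A_c)$ to functions $u_k$ with $\Delta_\mu u_k=0$. By (5) and Lemma 2.2, $0\le u_k\le2$. We determine the boundary values at $z_0\in\Gamma_{cj}$.

For third classes Lemma 2.4 gives $u_k\le Ct$. By (1), $(g-L)/\ell$ converges to

$$u=2-2u_j-\sum_{k\ne c,j}u_k,$$

and $u\ge0$ by Lemma 2.1. With the notation of the proof of Lemma 2.3, compare $g$ on $\{\eta<T<h_0\}$ with $v=L+6\ell(T-DT^2)/h_0$. We have $g\le0$ on the inner sphere and $g\le L+3\ell\le v$ on the outer sphere. On $\{g>v\}$, (12) gives $-\Delta_\mu g\le3\le6\ell D/h_0\le-\Delta_\mu v$. Hence $g\le v$, and $u\le Ct$ in the limit. So $u_j$ tends to one at $z_0$, and the other $u_k$ tend to zero.

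Along the diffusion, $u_k$ is a bounded martingale up to the exit from $A_c$, which occurs at a regular point. Therefore $u_k=\omega_k$, whatever the subsequence. The statement for $f_c$ follows from (1) and $\sum_{k\neq c}\omega_k=1$. ∎

## 3 The Position of the Decision Boundary

To judge a guarantee we need the true robustness of $f$. We keep the notation of Section 2.2. Let $\kappa=-\Delta_\mu t$. On $\Gamma$ this is the weighted mean curvature, which equals $(d-1)/R$ if $\mu$ is constant and $A_c$ is locally a ball of radius $R$. Let

$$\gamma=\int_0^\infty\sqrt{\log_2(1+e^{-u})}\,du\approx2.25 .$$

**Theorem 3.1.** *Let $\mu$ be $C^1$ near $z_0\in\Gamma_{cj}$, and let $\delta>0$. For small $\varepsilon$, a point $z+t\nu$ near $z_0$, with $z\in\Gamma$ and $\nu=\nabla t(z)$, is classified as $c$ if $t\ge\gamma\varepsilon(\kappa(z)+3\delta)$, and as $j$ if $t\le\gamma\varepsilon(\kappa(z)-3\delta)$.*

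*Proof.* By (13) no third class is predicted. By symmetry it suffices to show $g<0$ in the second case. Constants may depend on $\delta$.

Let $G$ be the odd solution of $G'=2\sqrt{\log(1+e^{-|G|})}$. Then $-G''=\operatorname{sign}s-\tanh(G/2)$. For $s\ge0$ the derivative of $e^{G/2}$ lies in $[\sqrt{\log2},1]$ and equals $1+O(e^{-G})$. So $G(s)=2\log s+O(1/s)$ as $s\to\infty$.

Put $\varphi=G'$, $q=\frac12\cosh^{-2}(G/2)$ and $\langle s\rangle=1+|s|$. Then $\varphi\asymp e^{-|G|/2}\asymp\langle s\rangle^{-1}$ and $q+|\varphi'|\le C\langle s\rangle^{-2}$. Moreover $\varphi''=q\varphi$ for $s>0$, and $\varphi'(0+)=-1$. With $I(s)=\int_s^\infty\varphi^2$, the substitution $u=G(s)$ gives $I(0)=\gamma\varphi(0)$. For $s\ge0$ define

$$G_1=\varphi\Big(\gamma+\int_0^s\frac I{\varphi^2}\Big),\qquad G_2=\varphi\Big(1+\varphi(0)\int_0^s\frac1{\varphi^2}\Big).$$

Both have derivative zero at $0$. Their even extensions satisfy

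$$-G_1''+qG_1=\varphi,\qquad-G_2''+qG_2=0,\qquad G_i\asymp\langle s\rangle^i,\qquad|G_i'|\le C\langle s\rangle^{i-1}.$$

Let $h=\varepsilon^{1/8}$ and choose a small fixed $r$ such that $|\kappa-\kappa(z)|\le\delta$ on $B(z,r)$. On $B(z,r)\cap\{|t|\le h\}$ put $s=t/\sqrt\varepsilon$, $\tau=\sqrt\varepsilon+|t|$, $a=2\delta-\kappa(z)$ and

$$v=G(s)+\psi,\qquad\psi=a\sqrt\varepsilon\,G_1(s)+C_1\frac\varepsilon hG_2(s).$$

On $\{|t|=h\}$ Lemma 2.3 gives $|g-G(s)|\le Ch$. So $g\le v$ there for a large constant $C_1$. We have $|\psi|\le C\tau$, $|\partial_t\psi|\le C$ and $q\psi^2\le C\varepsilon$. A Taylor expansion of $\tanh$ therefore gives

$$-\Delta_\mu v+\frac{\tanh(v/2)-\operatorname{sign}t}\varepsilon=\frac{(a+\kappa)\varphi(s)}{\sqrt\varepsilon}+O(1)\ge\frac1{C\tau}. \tag{14}$$

The function $F(u)=\tanh(u/2)\big(1-\sqrt{\varepsilon/L}\,e^{-u/2}\mathbf 1_{u>0}\big)$ is increasing. By (10) and (13), $-\varepsilon\Delta_\mu g+F(g)\le\operatorname{sign}t$.

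Replacing $\tanh(v/2)$ by $F(v)$ in (14) costs at most $C/(\sqrt L\,\tau)$. Replacing then $v$ by $\bar v=v+L^2\|\cdot-z\|^2$ costs at most $CL^2$. Both errors are $o(1/\tau)$, so $-\varepsilon\Delta_\mu\bar v+F(\bar v)\ge\operatorname{sign}t$. On $\partial B(z,r)$ we have $\bar v\ge L^2r^2-CL\ge H$. Hence $g\le\bar v$.

It remains to evaluate this on the normal through $z$. For $t\le-r_0$, Lemma 2.1 gives $e^g\le C/H<1$. For $-r_0\le t\le-C_2\varepsilon$ with $C_2$ large, $\bar v\le-\min\{|s|,1\}/C+C\sqrt\varepsilon\langle s\rangle<0$. For $|t|\le C_2\varepsilon$,

$$\bar v=\frac{\varphi(0)}{\sqrt\varepsilon}\big(t+\gamma a\varepsilon+o(\varepsilon)\big),$$

which is negative if $t\le\gamma\varepsilon(\kappa(z)-3\delta)$. ∎

To first order, Cross-Lipschitz regularization thus runs the weighted mean curvature flow for time $4\gamma\lambda/K$. This is the flow found for binary adversarial training in [8, 12]. Here it arises from a convex objective, on the regular boundaries of any number of classes.

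## 4 Evaluation of the Robustness Guarantee

Let $x\in A_c$. For small $\lambda$ it is classified as $c$. Let $\rho_\lambda(x)$ be the norm of the minimal change which alters the decision of $f$. Put $g_j=f_c-f_j$ and $M_j(R)=\max_{B(x,R)}\|\nabla g_j\|$. The guarantee of [15, Theorem 2.1] for the 2-norm states that

$$\rho_\lambda(x)\ge\alpha_\lambda(x):=\max_{R>0}\min\Big\{\min_{j\ne c}\frac{g_j(x)}{M_j(R)},\,R\Big\}.$$

As $M_j$ is nondecreasing,

$$\alpha_\lambda(x)\ge R\quad\Longleftrightarrow\quad RM_j(R)\le g_j(x)\ \text{ for all }j\ne c. \tag{15}$$

### 4.1 Evaluation of the Guarantee for the Cross-Entropy Loss

**Theorem 4.1.** *Let $x\in A_c$ and $\lambda\to0$.*

*(a) It holds $\rho(x)-C\ell/L\le\alpha_\lambda(x)\le\rho_\lambda(x)\le\rho(x)+o(1)$.*

*(b) Suppose that the set $Y$ of points of $\Gamma$ closest to $x$ consists of regular points. Let $J=\{j:Y\cap\Gamma_{cj}\ne\emptyset\}$ and $\omega=\max_{j\in J}\omega_j(x)$. Then*

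$$\frac{\alpha_\lambda(x)}{\rho_\lambda(x)}=1-\frac2{\min_{j\in J}g_j(x)+O(1)}=1-\frac2L+\frac{2(1-\omega)\,\ell+o(\ell)}{L^2}.$$

*If in addition $\mu$ is $C^1$ near $Y$, then $\rho_\lambda(x)=\rho(x)-\gamma\varepsilon\max_Y\kappa+o(\varepsilon)$.*

*Proof.* (a) On $B(x,\rho(x)-s)$ the distance to $\Gamma$ is at least $s$. For $s=C_1\ell/L$, (9) gives $M_j(\rho(x)-s)\le CL/C_1$, while $g_j(x)\ge L/2$. So (15) holds for large $C_1$. For the last inequality, note that every fixed point of another class is eventually classified correctly.

(b) Let $\frac32\rho(x)/L\le s\le3\rho(x)/L$. We evaluate the gradients on $B(x,\rho(x)-s)$. At points with $\rho\ge L^{-1/2}/2$ they are $O(\ell\sqrt L)$ by (9). The other points approach the compact set $Y$, so they lie in finitely many of the neighborhoods of Section 2.2. Consider one which belongs to $\Gamma_{cj}$.

Let $w=g_j-L-2\log t$. Lemma 2.3 gives $|w|\le Ct$. By (10), (13) and $1-p_c\le C\varepsilon/t^2$,

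$$\Delta_\mu w=\frac{2(1-p_ce^{-w})}{t^2}-\frac P\varepsilon-\frac{2\Delta_\mu t}t=O(1/t).$$

So (3) with radius $t/2$ gives $\|\nabla w\|\le C$, that is

$$\|\nabla g_j\|=2/t+O(1).$$

For a third class $k$, (13) and Lemma 2.1 give $0\le\Delta_\mu f_k\le C\theta/\sqrt L$. We apply (3) with a fixed radius. The ball of radius $t/2$ contributes $O(1)$ to the integral. By (4), each of the $O(\ell)$ remaining dyadic annuli contributes $O(\sqrt L)$. Hence $\|\nabla f_k\|\le C\ell\sqrt L$. By (1), $\nabla g_k=\frac12\nabla g_j-\nabla f_k-\frac12\sum_{l\ne c,j}\nabla f_l$, and so

$$\|\nabla g_k\|=1/t+O(\ell\sqrt L).$$

In the ball we have $t\ge s$, with equality at one point of each segment from $x$ to $Y$. It follows that

$$M_j(\rho(x)-s)=\frac2s+O(1)\ \text{ for }j\in J,\qquad M_k(\rho(x)-s)\le\frac1s+o(L)\ \text{ for }k\notin J.$$

All margins at $x$ are $L+O(\ell)$. So the conditions in (15) for $k\notin J$ hold in the whole range of $s$. Those for $j\in J$ fail at its lower end and hold at its upper end. Thus $s=\rho(x)-\alpha_\lambda(x)$ lies in this range and satisfies

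$$\frac{2\rho(x)}s=\min_{j\in J}g_j(x)+O(1).$$

By Lemma 2.1 and the regularity of $Y$ we have $\rho_\lambda(x)=\rho(x)+O(r_0)$, an error which is negligible here. This gives the first equality, and Theorem 2.1 gives the second.

For the last statement, Theorem 3.1 on the rays from $x$ through $Y$ gives the upper bound. Conversely, a closest point $x'$ of the decision boundary is within $o(1)$ of $Y$ and satisfies $\|x'-x\|\ge\rho(x)-t(x')$. By Theorem 3.1, $t(x')\le\gamma\varepsilon\max_Y\kappa+o(\varepsilon)$. ∎

In [15] the guarantee is shown to be tight for linear classifiers. By Theorem 4.1 it is also asymptotically tight for the strongly nonlinear classifier selected by the regularizer, at every input off the class boundaries. Its relative gap is, to leading order, two divided by the margin at the input.

**Local versus global constant.** Let $\alpha^{\rm global}_\lambda(x)=\min_jg_j(x)/\max_X\|\nabla g_j\|$. As $\sum_j\omega_j=1$, some $\Gamma_{cj}$ is nonempty. On a normal to it, Lemma 2.1 gives $\pm g_j\ge1$ at $t=\pm r_0$. Hence

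$$\alpha_\lambda^{\rm global}(x)\le Hr_0\le C\sqrt\varepsilon\,L^{3/2}.$$

The advantage of the local constant, up to a factor of eight in the experiments of [15], is therefore unbounded as $\lambda\to0$.

**First order adversarial samples.** By (9), the distance to the decision boundary of the linearized classifier is $\min_jg_j(x)/\|\nabla g_j(x)\|\ge L/(C\ell)$, with $C$ depending on $x$. This tends to infinity, so the linearized box constrained problem of [15, Section 4], taken with the true margin, eventually has no feasible point. By Theorem 2.1, $-\nabla g_j(x)/\ell\to\nabla\omega_j(x)$, which need not point to the closest boundary point. Uninformative gradients in the sense of [2] thus occur for the exact minimizer, while the lower bound is accurate.

### 4.2 Evaluation of the Guarantee with Label Smoothing

The gap closes slowly because the margin keeps growing like $2\log t$ away from the boundary. A loss with a finite minimizer removes this growth. Fix $0<\xi<1$ and replace the loss by $\Phi_y(f)=-\sum_k\pi^y_k\log p_k$, where $\pi^y_k=(1-\xi)\mathbf 1_{k=y}+\xi/K$.

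**Proposition 4.1.** *For the minimizer with this loss, every $x\notin\Gamma$ and small $\lambda$, it holds $\alpha_\lambda(x)\ge\rho(x)-C\sqrt\varepsilon\,L$.*

*Proof.* Normalize by $\sum_kf_k=0$. On this subspace $\Phi_y$ is coercive, and strongly convex on bounded sets. The minimizer solves $\varepsilon\Delta_\mu f=\nabla\Phi_y(f)$. Hence

$$\tfrac\varepsilon2\Delta_\mu\|f\|^2\ge\langle f,\nabla\Phi_y(f)\rangle\ge\Phi_y(f)-\Phi_y(0),$$

which is positive where $\|f\|\ge C$. Testing with $\max\{0,\|f\|^2-C^2\}$ shows $\|f\|\le C$.

Let $f^c$ minimize $\Phi_c$. In $A_c$, strong convexity gives $\varepsilon\Delta_\mu u\ge2a^2u$ for $u=\|f-f^c\|^2$ and a constant $a>0$. For $z\in A_c$ we compare $u$ on $B(z,\rho(z))$ with

$$v(z')=Ce^{-a\rho(z)/\sqrt{d\varepsilon}}\sum_{i=1}^d\cosh\frac{a(z_i'-z_i)}{\sqrt\varepsilon}.$$

This gives $u\le Ce^{-a\rho/\sqrt{d\varepsilon}}$. So $\|f-f^c\|+\varepsilon\|\Delta_\mu f\|\le C\varepsilon^2$ where $\rho\ge C_1\sqrt\varepsilon L$, for a large constant $C_1$. By (3) with radius $\sqrt\varepsilon$, all gradients tend to zero uniformly on $\{\rho\ge2C_1\sqrt\varepsilon L\}$. The margins at $x$ tend to $\log(\pi^c_c/\pi^c_j)>0$, and (15) gives the claim. ∎

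### 4.3 Evaluation of the Guarantee for Neural Networks

Finally we connect the minimizer $f$ of $E_\lambda$ with the networks used in [15]. Fix $\lambda$ and $M>\|f\|_{C^{1,1/2}(X)}$. Let $\mathcal F_n$ consist of the softplus networks with biases and one hidden layer of $U_n\to\infty$ units whose $C^{1,1/2}(X)$-norm is at most $M$. The norm bound prevents the gradients from being small only at the training points. Let $\hat f_n\in\mathcal F_n$ minimize the empirical version of $E_\lambda$ on $n$ i.i.d. samples, up to an error $o(1)$.

**Proposition 4.2.** *Almost surely, the differences of the outputs of $\hat f_n$ converge in $C^1(X)$ to those of $f$. At every $x\in X$ where the decision of $f$ is unique, the guarantee of $\hat f_n$, with balls intersected with $X$, converges to $\alpha_\lambda(x)$.*

*Proof.* The ball of radius $M$ in $C^{1,1/2}(X)$ is compact in $C^1(X)$. On it the empirical objective therefore converges uniformly to $E_\lambda$, almost surely. The function $f\in C^{1,3/4}$ is the $C^{1,1/2}$-limit of its mollifications, and softplus networks are dense in $C^2(X)$ [23, Theorem 4.1]. Hence $\limsup_nE_\lambda(\hat f_n)\le E_\lambda(f)$.

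Every $C^1$-accumulation point of $\hat f_n$ is thus a minimizer, and it has the same differences of outputs as $f$. The guarantee converges by (15), since $RM_j(R)$ is strictly increasing where it is positive. ∎

**Outlook.** Our results concern noise-free labels with a positive density, the limit $n\to\infty$ before $\lambda\to0$, and the exact local cross-Lipschitz constant. They give no sample sizes, the error terms depend on the dimension, and we report no experiments. In this regime the guarantee of [15] loses almost nothing, so a large remaining gap would have to come from the computable upper bound used for the local constant. Two questions stay open: which constant replaces $2$ when the closest boundary point is a corner, and what the terms beyond $\log\log(1/\lambda)$ in Theorem 2.1 are.
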